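\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\En}{\mathcal E}
\newcommand{\ET}{\mathcal E_{\T}}
\newcommand{\sh}{^{\sharp}}
\newcommand{\abs}[1]{\left\vert #1\right\vert}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\lr}[1]{\left(#1\right)}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\im}{\operatorname{Im}}

\newtheorem*{fact}{Fact}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{de}{Definition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{xmpl}{Example}

\title[A rearrangement principle for ill-posedness]{A rearrangement principle for the ill-posedness of deconvolution under white noise}
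\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The decreasing rearrangement of a multiplier has been proposed as the degree of ill-posedness of a non-compact equation. We show in which sense it describes the worst case for deconvolution on a bounded window, however severe the ill-posedness. No smoothness of the multiplier and no structure of its zero set are assumed. For a bounded multiplier on the circle and any number of unknowns, the geometric mean of the singular values is at least a constant times that for the symmetric decreasing rearrangement. The constant depends only on the measure of the half-power set. For a square integrable multiplier on the line and an interval as window, the rearrangement asymptotically minimizes the information in the data as the noise level tends to zero, with constant one. In both cases one convex variational problem determines the worst case. For square integrable multipliers in any dimension, we find the fastest possible decay of the singular value tails, up to constants in size and index. The one-dimensional results rest on a reverse form of the strong Szeg\H{o} inequality.
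\end{abstract}
\maketitle

\section{Introduction, background}\label{sec:intro}

The Fourier transform turns a noisy convolution equation for an unknown $x$ into a multiplication equation
\begin{equation}\label{eq:model}
g^\delta=b\cdot\hat x+\delta\xi ,
\end{equation}
with multiplier $b$ and noise level $\delta>0$. The frequency domain is the circle $\T=\R/\Z$ for sequences, and it is $\R^d$ for functions. Multiplication by $b$ is not compact, so there are no singular values by which to measure the ill-posedness. Hofmann and Fleischer~\cite{HF} and Math\'e, Nair and Hofmann~\cite{MNH} use a monotone rearrangement of $b$ in their place; see also~\cite{WH}. The reasoning is that it should matter how small the multiplier becomes, and not where this happens. The statistical effective ill-posedness of~\cite{MNH} is defined from the decreasing rearrangement $b_*$ alone.

This proposal can be tested. We take $\xi$ to be Gaussian white noise with identity covariance, whereas \cite{MNH} prescribes pointwise variances. Then every non-zero spectral filter has infinite variance, and it is natural to localize the unknown. If $x$ vanishes outside a bounded window, the operator $x\mapsto b\hat x$ is compact and does have singular values. They depend on where $b$ is small, and strongly so (Proposition~\ref{prop:noconverse}). What does the rearrangement say about them?

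The classical answer consists of Szeg\H{o}'s inequality for Toeplitz determinants and its continuous analogue. In the notation of Section~\ref{sec:notation} they read
\begin{equation}\label{eq:classical}
\log D_N(w)\ge N\int_\T\log w,\qquad
I(\delta;b)\ge\int_\R\log\lr{1+\delta^{-2}\abs b^2}.
\end{equation}
The right-hand sides are rearrangement invariant, but they miss severely ill-posed problems. The first is $-\infty$ once the zeros of $w=\abs b^2$ are deep enough. The second has the wrong order if $b$ has compact support.

We show that the symmetric decreasing rearrangement $b\sh$ is essentially the worst of all multipliers equimeasurable with $b$, at every severity.
\begin{itemize}
\item For bounded $b$ on $\T$ and $N$ unknowns, the geometric means of the singular values satisfy $\gamma_N(b)\ge c\,\gamma_N(b\sh)$ for all $N$. Here $c>0$ depends only on the measure of $\{\abs b^2\ge\frac12\norm b_\infty^2\}$ (Theorem~\ref{thm:circle}). Thus $D_N(w)\ge c^{2N}D_N(w\sh)$, while the determinants themselves may be as small as $e^{-CN^2}$.
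\item For non-zero $b\in L^2(\R)$ and an interval as window, the information in the data satisfies $\liminf_{\delta\to0}I(\delta;b)/I(\delta;b\sh)\ge1$ (Theorem~\ref{thm:line}).
\item For $b\in L^2(\R^d)$ and any bounded window of positive measure, we have $\sum_{k>n}s_k(b)^2\ge\frac12\sum_{k>Cn}s_k(b\sh)^2$, where $C$ depends only on the window (Theorem~\ref{thm:tails}).
\end{itemize}
Each theorem also evaluates the worst case in terms of $b_*$. In the first two this is done by a convex variational problem, whose value is a lower bound for every multiplier and improves~\eqref{eq:classical}. Some loss in the comparison with $b\sh$ is unavoidable, because the exact inequalities are false (Example~\ref{xmpl:false}).

The closest earlier work is of two kinds. Precise asymptotics in the severely ill-posed range are known for special or regular multipliers. We mention Widom~\cite{W1,W2} on the line, where subexponential, exponential and superexponential decay are treated separately, and \cite{R,W3,BKS} on the circle. Rearrangement theorems are known when the multiplier is the indicator function of a set. Abreu and Speckbacher~\cite{AS} proved that intervals maximize the largest singular value. This had been conjectured by Donoho and Stark, who proved it for small sets~\cite{DS}. The existence of optimal sets for sums of eigenvalues is studied in~\cite{NRT}. For a general multiplier all level sets must be handled at once, and we are not aware of an earlier comparison with $b\sh$ that covers severe ill-posedness.

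The paper is organized as follows. Section~\ref{sec:notation} fixes the measures of ill-posedness and introduces the variational problem. Section~\ref{sec:analysis} contains the reverse Szeg\H{o} inequality and the three theorems. Section~\ref{sec:equations} discusses their limits and their consequences for deconvolution and for final value problems.

\section{Notation and auxiliary results}\label{sec:notation}

We write $\abs U$ for the Lebesgue measure of a set $U$ and $\chi_U$ for its indicator function. The Fourier transform is $\hat x(s)=\int x(t)e^{-2\pi i s\cdot t}dt$, and $\T$ is identified with $[-\frac12,\frac12)$. The letter $C$ denotes constants which may change from line to line. They are absolute unless stated otherwise.

\subsection{Rearrangements}

The decreasing rearrangement of a function $b$, and its symmetric version, are
$$
b_*(t):=\inf\set{r>0:\ \abs{\set{\abs b>r}}\le t},\qquad b\sh(s):=b_*\lr{\omega_d\abs s^d}.
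$$
Here $\omega_d$ is the volume of the unit ball, so that $b\sh(s)=b_*(2\abs s)$ on $\R$ and on $\T$. A bounded real function $u$ on $\T$ is rearranged with its sign, that is, $u\sh:=(u+c)\sh-c$ for large $c$.

For real functions on $\T$ and on $\R$ we use the energies
\begin{align*}
\ET(u)&:=\frac18\iint_{\T^2}\frac{(u(s)-u(s'))^2}{\sin^2\pi(s-s')}\,ds\,ds'=\sum_{k\ge1}k\abs{\hat u_k}^2,\\
\En(u)&:=\frac1{8\pi^2}\iint_{\R^2}\frac{(u(s)-u(s'))^2}{(s-s')^2}\,ds\,ds'.
\end{align*}
For $u\in L^2(\R)$ we have $\En(u)=\frac12\int\abs t\abs{\hat u(t)}^2dt$. Both energies are squares of seminorms and do not increase under truncation of $u$. Moreover, $\En$ is invariant under dilations. The following lemma is well known.

\begin{lem}\label{lem:sym}
Let $w\ge0$ be integrable. Let $u$ be bounded on $\T$, or non-negative on $\R$ with $\abs{\set{u>r}}<\infty$ for all $r>0$. Then the energy of $u\sh$ is at most that of $u$, and $\int w\sh e^{-u\sh}\le\int we^{-u}$.
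\end{lem}
\begin{proof}
We may assume $u\ge0$. The second claim is the Hardy--Littlewood inequality for $w$ and $1-e^{-u}$.

For the first claim, replace $u$ by $\min\{(u-1/j)_+,j\}$ and the kernel by its minimum with $j$, and expand the square. The diagonal terms are unchanged by rearrangement. The mixed term is handled by Riesz's inequality; see \cite[Theorem~3.7]{LL} for $\R$ and \cite{BT} for $\T$. Now let $j\to\infty$ and use Fatou's lemma.
\end{proof}

\subsection{Measures of ill-posedness}

We begin with the frequency domain of finite measure.

\begin{de}[mean singular value]
For $b\in L^\infty(\T)$ let $s_1,\dots,s_N$ be the singular values of the map $\C^N\to L^2(\T)$, $x\mapsto b(s)\sum_{j=1}^Nx_je^{-2\pi ijs}$. We put
$$
\gamma_N(b):=(s_1\cdots s_N)^{1/N}=D_N\lr{\abs b^2}^{1/(2N)},
$$
where $D_N(w):=\det(\hat w_{j-k})_{j,k=1}^N$.
\end{de}

The least squares estimator in~\eqref{eq:model} has standard deviations $\delta/s_k$ along its principal axes. Hence $\delta/\gamma_N(b)$ measures the mean radius of its confidence ellipsoids.

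In the continuous case the window $\Omega\subset\R^d$ is a bounded set of positive measure. For $b\in L^2(\R^d)$ let
$$
A_b\colon L^2(\Omega)\to L^2(\R^d),\qquad A_bx:=b\,\hat x .
$$
Its singular values $s_1(b)\ge s_2(b)\ge\dots$ satisfy $\sum_k s_k(b)^2=\abs\Omega\norm b_2^2$. If $b\ne0$ they are all positive, because $\hat x$ is analytic.

\begin{de}[tails, information]
For $n\ge0$ and $\delta>0$ we put
$$
\tau_n(b):=\sum_{k>n}s_k(b)^2,\qquad I(\delta;b):=\sum_{k\ge1}\log\lr{1+\delta^{-2}s_k(b)^2}.
$$
\end{de}

The number $I(\delta;b)$ is the mutual information between the data~\eqref{eq:model} and a white complex Gaussian signal on $\Omega$.

\subsection{Toeplitz determinants}

We use two classical results.

\begin{fact}[{see \cite[Chapter~11]{Me} for (i), and \cite[Sections~2.1 and~6.1]{S} for (ii)}]\
\begin{enumerate}
\item[(i)] The function $p(s_1,\dots,s_N):=\frac1{N!}\prod_{j\ne k}\abs{2\sin\pi(s_j-s_k)}$ is a probability density on $\T^N$, and
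$$
D_N(w)=\int_{\T^N}\prod_j w(s_j)\;p .
$$
Its one-point intensity is $N$, and its two-point intensity is
$$
N^2-\frac{\sin^2\pi N(s-s')}{\sin^2\pi(s-s')}.
$$
\item[(ii)] For bounded real $v$ with $\ET(v)<\infty$, the numbers $D_N(e^v)e^{-N\int v}$ increase to $e^{\ET(v)}$ (Szeg\H{o}, Ibragimov). In particular,
\begin{equation}\label{eq:szego}
\log D_N(e^v)\le N\int_\T v+\ET(v).
\end{equation}
\end{enumerate}
\end{fact}

We transfer these to the line. Let $\Omega=(-\frac12,\frac12)$. For $0\le m\in L^1(\R)$ put $F(m):=I(1;\sqrt m)$, so that $I(\delta;b)=F(\delta^{-2}\abs b^2)$.

\begin{lem}\label{lem:F}
Let $m,m'\ge0$ be integrable on $\R$.
\begin{enumerate}
\item[(a)] We have $\log(1+\int m)\le F(m)\le\int m$ and
$$F(m)\le F(m+m')\le F(m)+F(m').$$
Consequently $\abs{F(m)-F(m')}\le\norm{m-m'}_1$.
\item[(b)] If $m$ has compact support, then $\log D_N(1+m(N\,\cdot))\to F(m)$.
\item[(c)] If $v\ge\log(1+m)$ and $v(s)\to0$ as $\abs s\to\infty$, then
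$$F(m)\le\int v+\En(v).$$
\end{enumerate}
\end{lem}
\begin{proof}
(a) We have $F(m)=\log\det(1+X)$, where $X=A_{\sqrt m}^*A_{\sqrt m}\ge0$ is linear in $m$ and has trace $\int m$. This gives the first claim. The second follows from
$$
\det(1+X+X')=\det(1+X)\det\lr{1+X'^{1/2}(1+X)^{-1}X'^{1/2}}.
$$
For the last claim compare both $m$ and $m'$ with $\max\{m,m'\}$.

(b) Let $K_N(s):=\sin(\pi s)/(N\sin(\pi s/N))$. For large $N$ the Fredholm expansion reads
$$
D_N(1+m(N\,\cdot))=\sum_{n\ge0}\frac1{n!}\int_{\R^n}\det\lr{K_N(s_j-s_k)}\prod_jm(s_j)\,ds .
$$
The same formula holds for $e^{F(m)}$, with $K_N$ replaced by its limit $\sinc s:=\sin(\pi s)/(\pi s)$. The determinants are Gram determinants of unit vectors and lie in $[0,1]$, so dominated convergence applies.

(c) Replace $v$ by $v_j:=\min\{(v-1/j)_+,j\}$ and $m$ by $\min\{m,e^{v_j}-1\}$, which tends to $m$ in $L^1$. By (a) we may thus assume that $v$ is bounded and has compact support.

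For large $N$ let $\tilde v$ be the periodic extension of $v(N\,\cdot)$ from $\Omega$. Since $\pi^2/\sin^2\pi h=\sum_{j\in\Z}(h+j)^{-2}$, we have
$$
8\pi^2\ET(\tilde v)=\int_\Omega\int_\R\frac{(\tilde v(s)-\tilde v(s'))^2}{(s-s')^2}\,ds'\,ds .
$$
For $s'\notin\Omega$ bound the numerator by $\tilde v(s)^2+\tilde v(s')^2$, using $\tilde v\ge0$. By periodicity these two terms contribute equally. Hence $\ET(\tilde v)\le\En(v)$, and \eqref{eq:szego} gives $\log D_N(1+m(N\,\cdot))\le\int v+\En(v)$. Now use (b).
\end{proof}

\subsection{The variational problem}

The following quantities will replace the integrals in~\eqref{eq:classical}.

\begin{de}[variational value]\label{de:V}
For $0\le w\in L^\infty(\T)$ and $0\le m\in L^1(\R)$ let
\begin{align*}
V_N(w)&:=\inf_{u}\set{\ET(u)+N\int_\T\lr{we^{-u}-1+u}},\\
V(m)&:=\inf_{u}\set{\En(u)+\int_\R\lr{(1+m)e^{-u}-1+u}}.
\end{align*}
The first infimum is over bounded real $u$, and the second is over measurable $u\ge0$.
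\end{de}

If the energies are dropped, pointwise minimization returns the right-hand sides of~\eqref{eq:classical}. Hence $V_N$ and $V$ are at least as large as these. It is also immediate that $V_N(w+\eta)\downarrow V_N(w)$ as $\eta\downarrow0$, and that $\abs{V(m)-V(m')}\le\norm{m-m'}_1$. On the line, a competitor with finite value has level sets of finite measure. Thus Lemma~\ref{lem:sym} gives
\begin{equation}\label{eq:Vsym}
V_N(w\sh)\le V_N(w),\qquad V(m\sh)\le V(m).
\end{equation}

\begin{lem}\label{lem:EL}
Let $0<\inf w\le\sup w<\infty$. Then $V_N(w)$ is attained at some $u\in H^1(\T)$. The function $\nu:=we^{-u}$ is a probability density, bounded above and away from zero, and
\begin{equation}\label{eq:EL}
\abs k\hat u_k=N\hat\nu_k\quad(k\ne0),\qquad V_N(w)=N\int_\T u+\ET(u).
\end{equation}
If $w=w\sh$, then we may take $u=u\sh$.
\end{lem}
\begin{proof}
Truncating $u$ to the interval $[\log\inf w,\log\sup w]$ increases neither term of the functional. So there is a minimizing sequence which is bounded in $L^\infty$ and in $H^{1/2}$. A subsequence converges almost everywhere, and its limit is a minimizer by Fatou's lemma. If $w=w\sh$, then the rearranged minimizer is again a minimizer by Lemma~\ref{lem:sym}.

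Variation by trigonometric polynomials gives $\hat\nu_0=1$ and the first identity in~\eqref{eq:EL}. The second identity follows from $\int\nu=1$. Finally, $\nu\in L^2$ implies $u\in H^1$.
\end{proof}

\section{Worst case analysis}\label{sec:analysis}

We first bound the determinants from below for arbitrary multipliers. Then we show that monotone multipliers nearly attain the bound.

\subsection{Bounding determinants from below}

In view of~\eqref{eq:EL}, the next result reverses~\eqref{eq:szego} at the price of replacing the weight $e^u$ by $\nu e^u$.

\begin{prop}\label{prop:lower}
For all $0\le w\in L^\infty(\T)$, $N\ge1$ and $0\le m\in L^1(\R)$ we have
$$
\log D_N(w)\ge V_N(w),\qquad F(m)\ge V(m).
$$
\end{prop}
\begin{proof}
\emph{The circle.} After adding $\eta>0$ to $w$, and letting $\eta\to0$ at the end, we may use $u$ and $\nu$ from Lemma~\ref{lem:EL}. Let $\phi$ be the inverse of $s\mapsto\int_0^s\nu$. It is increasing and bi-Lipschitz, with $\phi(s+1)=\phi(s)+1$. It carries Lebesgue measure to $\nu(s)\,ds$, and $(w\circ\phi)\,\phi'=e^{u\circ\phi}$. The function
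$$
L(s,s'):=\log\abs{\frac{\sin\pi(\phi(s)-\phi(s'))}{\sin\pi(s-s')}}
$$
is bounded. Substituting $\phi(s_j)$ for $s_j$ in part~(i) of the Fact gives
$$
D_N(w)=\int_{\T^N}\exp\Big(\sum_ju(\phi(s_j))+\sum_{j\ne k}L(s_j,s_k)\Big)\,p .
$$
By Jensen's inequality,
\begin{multline}\label{eq:jensen}
\log D_N(w)\ge N\int u\nu+N^2\iint L\\
-\int_0^1\frac{\sin^2\pi Nh}{\sin^2\pi h}\int_0^1L(s+h,s)\,ds\,dh .
\end{multline}

Fix $h\in(0,1)$. The increment $\phi(s+h)-\phi(s)$ lies in $(0,1)$, and its mean over $s$ is $h$. Since $r\mapsto\log\sin\pi r$ is concave on $(0,1)$, we get $\int_0^1L(s+h,s)\,ds\le0$. Hence the last term in~\eqref{eq:jensen} can be dropped.

The other two terms are computed from~\eqref{eq:EL} and the expansion $\log\abs{2\sin\pi h}=-\sum_{k\ge1}k^{-1}\cos2\pi kh$. We obtain
\begin{gather*}
N\int u\nu=N\int u+2\ET(u),\\
N^2\iint L=-N^2\sum_{k\ge1}\frac{\abs{\hat\nu_k}^2}k=-\ET(u).
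\end{gather*}
Their sum is $V_N(w)$.

\emph{The line.} Both $F$ and $V$ are continuous in $L^1$, so let $m$ be bounded with compact support. Let $u_N\ge0$ be the minimizer for $w_N:=1+m(N\,\cdot)$, and put $U_N:=u_N(\cdot/N)$. For every interval $J\subset(-N/2,N/2)$ we have
\begin{multline*}
\frac1{8\pi^2}\iint_{J^2}\frac{(U_N(s)-U_N(s'))^2}{(s-s')^2}+\int_J\lr{(1+m)e^{-U_N}-1+U_N}\\
\le V_N(w_N)\le\log D_N(w_N),
\end{multline*}
because all integrands are non-negative and $\sin^2\pi h\le\pi^2h^2$. The right-hand side tends to $F(m)$ by Lemma~\ref{lem:F}(b). Thus $(U_N)$ is bounded in $H^{1/2}(J)$ for each bounded $J$, and a subsequence converges almost everywhere on $\R$ to some $U\ge0$. By Fatou's lemma, $U$ is a competitor for $V(m)$ with value at most $F(m)$.
\end{proof}

\begin{rem}
Changing variables in the integral for $D_N$ is the idea of Johansson's proof of the strong Szeg\H{o} theorem~\cite{J}, where the map is close to the identity. Here the map may be far from the identity, and the point is that the last term in~\eqref{eq:jensen} has a sign. To second order in $\log w$, the result is an analogue of Mermin's bound for the one-component plasma~\cite{Mer}.
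\end{rem}

\subsection{Frequency domain of finite measure}

We can now treat bounded multipliers on the circle, with arbitrary zero sets.

\begin{thm}\label{thm:circle}
Let $0\ne b\in L^\infty(\T)$ and $a:=\abs{\set{\abs b^2\ge\frac12\norm b_\infty^2}}$. Put
$$
\Gamma_N:=\exp\lr{V_N\lr{(b\sh)^2}/(2N)},
$$
which depends on $b$ only through $b_*$. There is a constant $C_a$, depending only on $a$, such that for all $N\ge1$
$$
\Gamma_N\le\gamma_N(b)\qquad\text{and}\qquad\Gamma_N\le\gamma_N(b\sh)\le C_a\Gamma_N .
$$
In particular, $\gamma_N(b)\ge C_a^{-1}\gamma_N(b\sh)$.
\end{thm}

\begin{proof}
The lower bounds follow from Proposition~\ref{prop:lower} and~\eqref{eq:Vsym}. For the upper bound let $w:=(b\sh)^2+\eta$ with $\eta>0$. Then $w=w\sh$, and $w\ge\frac12\sup w$ on $(-a/2,a/2)$. It suffices to prove
\begin{equation}\label{eq:goal}
\log D_N(w)\le V_N(w)+C_aN
\end{equation}
with a constant independent of $\eta$. Take $u=u\sh$ and $\nu$ from Lemma~\ref{lem:EL}.

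\emph{Step 1: a uniform bound for $\nu$.} Let
$$H(z):=1+2\sum_{k\ge1}\hat\nu_kz^k .$$
This function has real coefficients and belongs to the Hardy space $H^4$. Its boundary values are $\nu+i\tilde\nu$, where $\tilde\nu$ is the conjugate function. By~\eqref{eq:EL},
\begin{equation}\label{eq:uprime}
u'=-2\pi N\tilde\nu .
\end{equation}
Since $u$ is symmetric decreasing, the odd function $\im H^2=2\nu\tilde\nu$ is non-negative on $(0,\frac12)$. Write $H(z)^2=1+\sum_{k\ge1}c_kz^k$, with $(c_k)\in\ell^2$. Then
\begin{equation}\label{eq:L1}
\norm{\im H^2}_1=\sum_{k\ge1}c_k\frac{1-(-1)^k}{\pi k}=\frac1\pi\int_{-1}^1\frac{H(r)^2-1}r\,dr .
\end{equation}

For $\abs r\le\frac12$ the integrand is at most $16$, because $\abs{\hat\nu_k}\le1$. For $r<-\frac12$ it is at most $2$, because $H(r)$ is real.

For $r>\frac12$ we use the half-power set. If $0\le s\le a/4\le s'<a/2$, then $w(s)\le2w(s')$ and $u(s)\ge u(s')$, whence $\nu(s)\le2\nu(s')$. Averaging over $s'$ gives $\nu\le8/a$ on $[-a/4,a/4]$. Outside this interval the Poisson kernel at $r$ is at most $C/a$. As $H(r)$ is the Poisson integral of $\nu$, we get $0\le H(r)\le C/a$.

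Thus \eqref{eq:L1} is at most $C/a^2$. By Kolmogorov's theorem, conjugation is bounded from $L^1(\T)$ to $L^{3/4}(\T)$; see \cite[Theorem~4.2]{D}. Applied to $\im H^2$, it yields $\norm H_{3/2}\le C/a$. Let $\varrho:=1+\abs H$ on $\T$, and let $\mathcal M\varrho$ be its Hardy--Littlewood maximal function. Then
\begin{equation}\label{eq:max}
\nu\le\varrho\le\mathcal M\varrho\quad\text{a.e.},\qquad\norm{\mathcal M\varrho}_{3/2}\le C/a .
\end{equation}

\emph{Step 2: a regular majorant of $\nu$.} Define $y(s)>0$ by
$$
\int_{s-y(s)}^{s+y(s)}\varrho=\frac1N .
$$
The function $y$ is Lipschitz with constant one, and $1\le1/(2Ny)\le\mathcal M\varrho$.

Fix $s\in[0,\frac12]$, and write $y=y(s)$ and $J=[s-y,s+y]$. By~\eqref{eq:uprime} the oscillation of $u$ on $J$ is at most $2\pi$. Moreover, $J$ contains an interval of length at least $ay$ on which $w\ge w(s)/2$. Indeed, we take $[s-y,s]$ if $s\ge y$, and $[0,\min\{y,a/2\})$ otherwise. On this interval $\nu\ge\frac12e^{-2\pi}\nu(s)$. Since $\int_J\nu\le1/N$, and by symmetry, we conclude that
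$$
\nu\le e^h\quad\text{on }\T,\qquad\text{where}\quad h:=\log\frac{2e^{2\pi}}{aNy}.
$$

\emph{Step 3: conclusion.} We have $w\le e^{u+h}$. By \eqref{eq:EL}, the mixed term in $\ET(u+h)$ equals $N\int(\nu-1)h$. Therefore \eqref{eq:szego} gives
$$
\log D_N(w)\le N\int(u+h)+\ET(u+h)=V_N(w)+N\int h\nu+\ET(h).
$$
By~\eqref{eq:max} and $\log x\le2\sqrt x$,
$$
\int h\nu\le\log\frac{4e^{2\pi}}a+2\int(\mathcal M\varrho)^{3/2}\le C_a .
$$
If $y(s)\le y(s')$, then $\abs{h(s)-h(s')}\le\log(1+\dist(s,s')/y(s))$. By the symmetry of the double integral it follows that
$$
\ET(h)\le C\int_\T\int_0^\infty\frac{\log^2(1+r/y(s))}{r^2}\,dr\,ds= C\int_\T\frac{ds}{y(s)}\le CN\int_\T\mathcal M\varrho .
$$
The last expression is at most $CN/a$. This proves~\eqref{eq:goal}.
\end{proof}

\subsection{Frequency domain of infinite measure}

Here $d=1$ and $\Omega=(-\frac12,\frac12)$. Other intervals reduce to this one by translation and scaling. Monotonicity will be used through the average of dilations
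$$
(Sh)(s):=\frac1\varepsilon\int_0^\varepsilon h(e^{-r}s)\,dr,\qquad0<\varepsilon\le\tfrac12 .
$$
If $h$ is symmetric decreasing, then $Sh\ge h$. If $h\ge0$, then
\begin{equation}\label{eq:S}
\int Sh\le(1+2\varepsilon)\int h,\qquad (Sh)(s)\le\frac2{\varepsilon\abs s}\int h .
\end{equation}

\begin{lem}\label{lem:S}
For locally integrable $h$ we have
$$
\En(Sh)\le\En(h)\qquad\text{and}\qquad\En(Sh)\le\frac C\varepsilon\int_\R\frac{h(s)^2}{\abs s}\,ds .
$$
\end{lem}
\begin{proof}
The first bound follows from convexity and dilation invariance.

For the second we may assume, by the triangle inequality, that $h$ vanishes on $(-\infty,0)$. Put $k(x):=h(e^x)$ and $k_\varepsilon(x):=(Sh)(e^x)$. Then $k_\varepsilon=k*(\varepsilon^{-1}\chi_{[0,\varepsilon]})$ and $\norm k_2^2=\int h(s)^2\abs s^{-1}ds$. Changing variables, we find
\begin{align*}
8\pi^2\En(Sh)&=\iint\frac{(k_\varepsilon(x)-k_\varepsilon(x'))^2}{4\sinh^2((x-x')/2)}\,dx\,dx'+2\norm{k_\varepsilon}_2^2\\
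&\le8\pi^2\En(k_\varepsilon)+2\norm k_2^2 .
\end{align*}
Finally $\En(k_\varepsilon)\le\norm k_2^2/(2\pi\varepsilon)$, because $\abs t\sinc^2(\varepsilon t)\le1/(\pi\varepsilon)$.
\end{proof}

\begin{thm}\label{thm:line}
Let $\Omega=(-\frac12,\frac12)$, $0\ne b\in L^2(\R)$ and $\delta>0$. Put
$$
G(\delta):=V\lr{\delta^{-2}(b\sh)^2},\quad Y:=2+I(\delta;b\sh),\quad M:=2+\delta^{-2}\norm b_2^2 .
$$
Then $I(\delta;b)\ge G(\delta)$, and with an absolute constant $C$,
\begin{equation}\label{eq:remainder}
0\le I(\delta;b\sh)-G(\delta)\le C\lr{Y^{2/3}\log Y+\sqrt{Y\log M}}.
\end{equation}
Consequently,
$$
\lim_{\delta\to0}\frac{I(\delta;b\sh)}{G(\delta)}=1\qquad\text{and}\qquad\liminf_{\delta\to0}\frac{I(\delta;b)}{I(\delta;b\sh)}\ge1 .
$$
\end{thm}

\begin{proof}
The lower bounds follow from Proposition~\ref{prop:lower} and~\eqref{eq:Vsym}. Infinitely many $s_k(b\sh)$ are positive, so
\begin{equation}\label{eq:superlog}
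Y/\log M\to\infty\quad\text{as }\delta\to0 .
\end{equation}
Hence the limits follow from~\eqref{eq:remainder}, and it remains to prove the upper bound there.

Let $m:=\delta^{-2}(b\sh)^2$ and $f:=\log(1+m)$. We shall turn a near minimizer for $V(m)$ into a majorant of $f$, to which Lemma~\ref{lem:F}(c) applies. Put $\psi(x):=e^x-1-x\ge0$. By Definition~\ref{de:V} there is $u\ge0$ such that, with $g:=f-u$,
\begin{equation}\label{eq:near}
\En(u)+\int f+\int\psi(g)\le G(\delta)+1\le Y .
\end{equation}
Let $g_1:=\max\{g,-1\}$ and $f_1:=u+g_1\ge f$. Since $f_1-f=(-g-1)_+\le\psi(g)$, we have
\begin{equation}\label{eq:f1}
\int f_1\le\int f+\int\psi(g).
\end{equation}

\emph{Step 1: the majorant.} Fix $\varepsilon\in(0,\frac12]$ and let $L:=\log(4+4Y/\varepsilon)$. Let $\zeta$ be the trapezoidal function which equals $1$ on $[-2,2]$ and vanishes outside $[-3,3]$. Put
$$
h:=g_1\chi_{\set{\abs s>1}},\qquad\ell(s):=\min\set{\log_+(1/\abs s),\,\log M},
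$$
and
$$
v:=S(u+h)+L\zeta+\ell .
$$
We have $0\le u+h\le f_1+\chi_{[-1,1]}$. By~\eqref{eq:S}, $v$ is non-negative and tends to zero at infinity, and
\begin{equation}\label{eq:intv}
\int v\le(1+2\varepsilon)\int f_1+CL .
\end{equation}

We claim that $v\ge f$ for $\abs s\ge1/M$. The function $S(g_1-h)$ vanishes for $\abs s>2$. For $\abs s\le2$ we use Jensen's inequality, the bound $e^{g_+}\le2+2\psi(g)$, and~\eqref{eq:S}. They give
$$
S(g_1-h)(s)\le\log S(e^{g_+})(s)\le\log\lr{2+\frac{4Y}{\varepsilon\abs s}}\le L+\log\frac1{\abs s}.
$$
Thus $v\ge Sf_1\ge Sf\ge f$ for $\abs s\ge1/M$, as claimed.

\emph{Step 2: its energy.} We have $g_1^2\le C\psi(g)$ everywhere, and $g^2\le Ce^{-g/2}\psi(g)$ where $g\ge2$. Also $e^{-L}\int\psi(g)\le1$. Hence the regions $\{\abs s>e^L\}$ and $\set{g>2L}$ contribute at most $C$ to $\int h^2/\abs s$. The remaining region, where $1<\abs s\le e^L$ and $\abs h\le2L$, contributes at most $8L^3$. By Lemma~\ref{lem:S},
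$$\En(Sh)\le CL^3/\varepsilon .$$

From $\ell=\int_{1/M}^1\chi_{(-r,r)}\,dr/r$ we get $|\hat\ell(t)|\le C\min\{1,\abs t^{-1},Mt^{-2}\}$, and so $\En(\ell)\le C\log M$. The triangle inequality for $\En^{1/2}$ and $\En(Su)\le\En(u)$ now yield
\begin{equation}\label{eq:env}
\En(v)\le(1+\varepsilon)\En(u)+C\varepsilon^{-2}L^3+C\varepsilon^{-1}\log M .
\end{equation}

\emph{Step 3: conclusion.} Let $m_0:=m\chi_{\set{\abs s<1/M}}$. Lemma~\ref{lem:F}(c) and \eqref{eq:near}--\eqref{eq:env} give
$$
F(m-m_0)\le G(\delta)+2\varepsilon Y+C\varepsilon^{-2}L^3+C\varepsilon^{-1}\log M .
$$
The operator $A_{\sqrt{m_0}}$ differs from the rank one operator $x\mapsto\sqrt{m_0}\,\hat x(0)$ by at most $\int m_0(s)\pi^2s^2ds\le\pi^2$ in squared Hilbert--Schmidt norm. Hence $F(m_0)\le\log M+\pi^2$. By Lemma~\ref{lem:F}(a) the preceding bound holds for $F(m)$ as well, with a larger $C$.

We choose
$$
\varepsilon:=\min\set{\tfrac12,\ Y^{-1/3}\log Y+\sqrt{(\log M)/Y}}.
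$$
Then $L\le C\log Y$. Moreover $\log M\le Y$ by Lemma~\ref{lem:F}(a). Inserting these bounds gives~\eqref{eq:remainder}.
\end{proof}

For individual singular values this means that no arrangement of the multiplier can speed up the decay by a fixed factor in the index.

\begin{cor}\label{cor:index}
Under the assumptions of Theorem~\ref{thm:line}, let $0<\theta<1$. Then $s_{\lceil\theta n\rceil}(b)>s_n(b\sh)$ for infinitely many $n$.
\end{cor}
\begin{proof}
Let $n_b(\alpha):=\#\set{k:\ s_k(b)>\alpha}$. Suppose that the inequality fails for all $n\ge n_0\ge1$. Taking $n=\max\{n_0,n_{b\sh}(\alpha)+1\}$, we get $n_b(\alpha)\le\theta\,n_{b\sh}(\alpha)+n_0$ for all $\alpha>0$. Since
$$
I(\delta;b)=\int_0^{\norm b_2}n_b(\alpha)\frac{2\alpha}{\delta^2+\alpha^2}\,d\alpha,
$$
it follows that $I(\delta;b)\le\theta I(\delta;b\sh)+n_0\log M$. By~\eqref{eq:superlog} this contradicts Theorem~\ref{thm:line}.
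\end{proof}

\subsection{Singular values in any dimension}

The preceding arguments are one-dimensional. If constants are admitted in the index, then the worst case can be found in all dimensions. It is described by the non-increasing function
$$
W(q):=\int_0^\infty b_*(t)^2\min\set{1,t/q}^{q^{1/d}}\,dt,\qquad q\ge1 .
$$
The part $t>q$ of this integral is the tail that one expects if $b_*$ plays the role of the singular values. The part $t<q$ is the correction caused by the window.

\begin{thm}\label{thm:tails}
Let $\Omega\subset\R^d$ be bounded with $\abs\Omega>0$. There is an integer $K\ge2$, depending only on $\Omega$ and $d$, such that for all $b\in L^2(\R^d)$ and $n\ge1$
$$
\tau_n(b)\ge\tfrac12\abs\Omega W(Kn)\qquad\text{and}\qquad\tau_{Kn}(b\sh)\le\abs\Omega W(n).
$$
In particular, $\tau_n(b)\ge\frac12\tau_{K^2n}(b\sh)$.
\end{thm}

The proof uses local Remez type estimates, in the manner of Kovrijkine~\cite{K}. We need the following consequence of Cartan's minimum modulus theorem \cite[Chapter~I, Theorem~11]{L}. If $h$ is entire, $h(0)=1$, and $\abs h\le e^{\mu}$ on the disc of radius $2e$ about $0$, with $\mu>0$, then
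\begin{equation}\label{eq:cartan}
\abs{\set{x\in[0,1]:\ \abs{h(x)}<\theta}}\le C\theta^{1/\mu},\qquad0<\theta\le1 .
\end{equation}

\begin{proof}
Here constants may depend on $\Omega$ and $d$. Let $\abs t\le R$ on $\Omega$, and let $e_z(t):=e^{2\pi iz\cdot t}$, viewed as an element of $L^2(\Omega)$. By the Eckart--Young theorem,
\begin{equation}\label{eq:EY}
\tau_n(b)=\min_{\dim Z\le n}\int_{\R^d}\abs{b(s)}^2\dist(e_s,Z)^2\,ds .
\end{equation}

\emph{Lower bound.} Fix $Z$, and let $\Pi$ be the orthogonal projection onto $Z^\perp$. The function $\Phi(z):=\abs\Omega^{-1/2}\Pi e_z$ is entire on $\C^d$, with $\norm{\Phi(z)}\le e^{2\pi R\abs{\im z}}$. On $\R^d$ put $\rho:=\norm\Phi^2\le1$. By Plancherel's theorem $\int(1-\rho)\le n/\abs\Omega$. So the open set $B:=\set{\rho<1/2}$ has measure at most $Cn$.

Consider the maximal dyadic cubes $Q$ with $\abs{Q\cap B}>2^{-d-1}\abs Q$. They are disjoint, they cover $B$, and their total measure is at most $Cn$. In particular each has diameter $r\le Cn^{1/d}$. By maximality $\abs{Q\cap B}\le\abs Q/2$, so $Q$ contains a point $s_0$ with $\rho(s_0)\ge1/2$.

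The entire function $\varphi(z):=\langle\Phi(z),\Phi(s_0)\rangle/\rho(s_0)$ satisfies $\varphi(s_0)=1$ and $\abs\varphi^2\le2\norm\Phi^2$. For each unit vector $\omega$ we apply~\eqref{eq:cartan} to $x\mapsto\varphi(s_0+xr\omega)$, with $\mu=Cn^{1/d}$. Integration in polar coordinates gives
$$
\abs{Q\cap\set{2\rho<\theta}}\le C\abs Q\,\theta^{1/(2\mu)},\qquad 0<\theta\le1 .
$$
Let $q:=Kn$ and $p:=q^{1/d}$ with $K$ large. Summing over the cubes, we obtain $\abs{\set{2\rho<\theta}}\le q\theta^{1/p}$ for $0<\theta\le1$. Hence every set $U$ of finite measure satisfies
$$
\int_U2\rho\ge\int_0^1\lr{\abs U-q\theta^{1/p}}_+d\theta=\int_0^{\abs U}\min\set{1,t/q}^p\,dt .
$$
We apply this to the level sets $U=\{\abs b^2>\lambda\}$ and integrate over $\lambda>0$. This gives $2\int\abs b^2\rho\ge W(q)$, which is the first claim by~\eqref{eq:EY}.

\emph{Upper bound.} Let $k:=\lfloor(Kn)^{1/d}\rfloor$, and let $Z$ consist of the polynomials of degree less than $k$. Then $\dim Z\le Kn$. By Taylor's formula, with $t=\omega_d\abs s^d$,
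$$
\frac{\dist(e_s,Z)^2}{\abs\Omega}\le\min\set{1,\frac{2\pi eR\abs s}k}^{2k}=\min\set{1,\frac{Ct}{k^d}}^{2k/d}.
$$
For large $K$ we have $k^d\ge Cn$ and $2k/d\ge n^{1/d}$. The right-hand side is then at most $\min\set{1,t/n}^{n^{1/d}}$, and the second claim follows from~\eqref{eq:EY}.
\end{proof}

The theorem carries over to the effective dimension
$$
\mathcal N(\alpha;b):=\sum_{k\ge1}\frac{s_k(b)^2}{\alpha+s_k(b)^2},
$$
which is commonly used to bound the variance of regularization schemes under white noise.

\begin{cor}\label{cor:dimension}
Under the assumptions of Theorem~\ref{thm:tails} we have, for all $\alpha,\delta>0$,
$$
\mathcal N(\alpha;b)\ge K^{-2}\mathcal N(\alpha;b\sh),\qquad I(\delta;b)\ge K^{-2}I(\delta;b\sh).
$$
\end{cor}
\begin{proof}
For $r>0$ we have $\sum_k\min\{s_k(b)^2,r\}=\min_{n\ge0}(nr+\tau_n(b))$. By Theorem~\ref{thm:tails} and $\tau_0(b)=\tau_0(b\sh)$, this is at least $K^{-2}$ times the same sum for $b\sh$. Each of the concave functions $h(x)=x/(\alpha+x)$ and $h(x)=\log(1+x/\delta^2)$ can be written as $\int_0^\infty\min\{x,r\}\,(-h''(r))\,dr$. Integration over $r$ completes the proof.
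\end{proof}

\begin{rem}
We do not know whether the constant in Theorem~\ref{thm:circle} can be chosen independently of $a$. Nor do we know whether the asymptotic constant one of Theorem~\ref{thm:line} persists for $d\ge2$ when the window is a ball.
\end{rem}

\section{Consequences for operator equations}\label{sec:equations}

\subsection{Deconvolution}

We first indicate in which respects the results cannot be improved. The rearranged multiplier is not exactly the worst one.

\begin{xmpl}[failure of the exact inequalities]\label{xmpl:false}
Let $\Omega=(-\frac12,\frac12)$. For a set $U\supset\Omega$ of measure $2$ consider
$$
m=(2\varepsilon)^{-1}\chi_{(-\varepsilon,\varepsilon)}+\eta\chi_U,\qquad 0<\varepsilon<\tfrac12,\quad\eta>0 .
$$
Its rearrangement has the same form, with $U=(-1,1)$. As $\varepsilon\to0$, the contribution of the first summand to $A_{\sqrt m}^*A_{\sqrt m}$ tends in trace norm to the projection onto the constants. Hence
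$$
\lim_{\varepsilon\to0}F(m)=\log2+\eta\int_U\lr{1-\tfrac12\sinc^2s}ds+O(\eta^2).
$$
Starting from $U=(-1,1)$, the integral decreases strictly if a short piece next to the zero $s=1$ is moved to $s=3/2$. So $F(m)<F(m\sh)$ for suitable $U$, $\eta$ and $\varepsilon$.

The same computation applies to $D_3(1+m)$ on the circle. One starts from $U=(-\frac13,\frac13)$ and moves a short piece from $s=\frac13$ to $s=\frac12$. Thus $\gamma_3(b)<\gamma_3(b\sh)$ can occur as well.
\end{xmpl}

Moreover, the rearrangement gives no upper bound for the tails, apart from their convergence to zero.

\begin{prop}\label{prop:noconverse}
Let $\Omega\subset\R^d$ be bounded with $\abs\Omega>0$, let $0\ne b\in L^2(\R^d)$, and let $\varepsilon_n\to0$. Then there is a multiplier $\tilde b$ with $\tilde b_*=b_*$ and $\tau_n(\tilde b)\ge\varepsilon_n$ for all large $n$.
\end{prop}
\begin{proof}
By the Plancherel--P\'olya inequality, $\norm{A_c}^2\le C_\Omega\sup_Q\int_Q\abs c^2$ for every multiplier $c$, where $Q$ runs through the unit lattice cubes.

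Split $\R^d$ into sets $U_1,U_2,\dots$ with $M_j:=\abs\Omega\int_{U_j}\abs b^2>0$. Choose $n_1<n_2<\dots$ such that $\varepsilon_n\le M_j/2$ for $n\ge n_j$. Cut each $U_j$ into countably many pieces, each lying in one lattice cube and carrying at most $M_j/(2C_\Omega n_{j+1})$ of the integral of $\abs b^2$. Translate all pieces, together with the values of $b$, into distinct lattice cubes. This defines $\tilde b$, which we set to zero elsewhere.

Let $c_j$ be the part of $\tilde b$ that comes from $U_j$. For $n_j\le n\le n_{j+1}$ we obtain
$$
\tau_n(\tilde b)\ge\tau_n(c_j)\ge M_j-n\|A_{c_j}\|^2\ge M_j/2\ge\varepsilon_n ,
$$
as required.
\end{proof}

\begin{xmpl}[stationary time series]
Let $w\neq0$ be the bounded spectral density of a stationary sequence. The mean square error of linear prediction from $k$ past values is $\sigma_k^2(w)=D_{k+1}(w)/D_k(w)$, where $D_0:=1$. Theorem~\ref{thm:circle} gives
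$$
\Big(\prod_{k<N}\sigma_k(w)\Big)^{1/N}\ge C_a^{-1}\Big(\prod_{k<N}\sigma_k(w\sh)\Big)^{1/N},\qquad N\ge1,
$$
with $a=\abs{\{w\ge\frac12\norm w_\infty\}}$. This includes the deterministic sequences of Rosenblatt~\cite{R}, for which $\log w$ is not integrable and both sides tend to zero. In this averaged sense, and up to a constant, a unimodal symmetric spectrum is the most predictable one among those with a given distribution of values.
\end{xmpl}

\subsection{Final value problem}

Consider the evolution equation $\partial_tv=-(-\Delta)^{\beta/2}v$ on $\R^d$ with $\beta>0$. An initial state supported in $\Omega$ is to be recovered from the final state. The multiplier is $b(s)=e^{-c\abs s^\beta}$, so $b=b\sh$ and $b_*(t)=e^{-c't^{\beta/d}}$. The case $\beta=2$ is the backward heat equation of \cite[Section~4.2]{MNH}.

Theorem~\ref{thm:tails} gives, as $n\to\infty$,
$$
\log\frac1{\tau_n(b)}\asymp
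\begin{cases}
n^{\beta/d},&\beta\le1,\\
n^{1/d}\log n,&\beta>1 .
\end{cases}
$$
For $\beta\le1$, one bounds $W(q)$ from below by the integral over $(q,q+1)$, and from above by splitting the integral at $q/2$. For $\beta>1$, one uses the interval $(1,2)$ and splits at $q^\theta$ with $1/\beta<\theta<1$. By the same theorem, no equimeasurable multiplier has tails of faster logarithmic order. Thus $b_*$ itself has the right order for $\beta\le1$, while it overstates the ill-posedness on a bounded window for $\beta>1$.

In the borderline case $\beta=1$, with $d=1$ and $\Omega$ an interval, Widom~\cite{W2} showed that $\log(1/s_n(b))\sim\kappa n$, where $\kappa$ is given by complete elliptic integrals. By Corollary~\ref{cor:index}, every multiplier $\tilde b$ with $\tilde b_*=b_*$ satisfies
$$
\liminf_{n\to\infty}\frac1n\log\frac1{s_n(\tilde b)}\le\kappa .
$$
Widom's constant is therefore the largest exponential decay rate in the whole equimeasurability class.

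\end{document}
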